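# The price of shape preservation in density derivative estimation on the unit interval

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The beta kernel preserves shape at every order: if the $j$th derivative of a density is nonnegative, so is that of the expected estimate. This paper determines what any selection of these properties costs in estimating the first derivative of a density on $[0,1]$. We consider all data-independent kernels that integrate to one, and their worst-case mean integrated squared error over densities with three uniformly bounded derivatives. Depending on the orders preserved, the best rate is $n^{-4/7}$, $n^{-14/25}$, $n^{-6/11}$ or $n^{-1/2}$. Our bounds match up to constants, except for one explicit family of selections, where they match up to a subpolynomial factor. The beta kernel has rate $n^{-1/2}$, which is optimal among kernels preserving all orders. Among nonnegative kernels with S-shaped derivative weights the best rate is $n^{-6/11}$.

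**KEYWORDS** Asymmetric kernel; beta kernel; density derivative estimation; higher-order convexity; lower bound

## 1. Introduction

This paper asks how far the asymmetric kernel estimators of a density derivative studied by Funke and Hirukawa (2024) can be improved without losing their qualitative properties. We treat the support $[0,1]$ throughout.

Let $X_1,\dots,X_n$ be drawn from a probability density function ('pdf') $f$. A kernel $K(x,u)$, indexed by the design point $x$, defines the estimators

$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad \hat f'(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad W=\frac{\partial K}{\partial x}.\tag{1}$$

For the beta kernel of Chen (1999), Funke and Hirukawa (2024) observe that the weight function $W(x,\cdot)$ is S-shaped. They obtain a mean integrated squared error ('MISE') of order $n^{-4/7}$ for $\hat f'$, the classical optimal rate under third-order smoothness (Müller and Gasser 1979; Stone 1980). Their expansion assumes $\int f(x)\{x(1-x)\}^{-3/2}dx<\infty$, which forces $f(0)=f(1)=0$. Two of their three simulation designs on $[0,1]$ violate this condition. Dobrovidov and Markovich (2014) impose an analogous condition for a gamma kernel.

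Local polynomial methods need no such condition (Cattaneo et al. 2020), but they use signed weights. The beta kernel is nonnegative, and it turns monotone densities into monotone curves, convex ones into convex curves, and so on. It is natural to ask which of these properties are compatible with the rate $n^{-4/7}$, and what the best rate is when they are not.

The closest statistical lower bounds known to us concern particular kernel families and the density itself. Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026) find losses and smoothness classes for which beta, Dirichlet and gamma kernels fail to be minimax. Bertin et al. (2019) bound the boundary error of convolution kernels. The tension between nonnegativity and boundary correction motivates the nonlinear estimator of Jones and Foster (1996). In approximation theory, Berens and DeVore (1980) prove an extremal property of Bernstein polynomials among polynomial operators preserving all orders of convexity. There the constraint is the degree of the polynomial, whereas here it is the variance.

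We make two contributions. First, for every set of preserved orders we give a lower bound valid for all kernels that preserve them. Only four exponents occur. Second, we exhibit kernels attaining each exponent. The two intermediate ones, $14/25$ and $6/11$, are attained by smoothing a histogram whose outermost bins are very thin.

Section 2 defines the estimators and states the classification. Section 3 draws its consequences for asymmetric kernels, and Section 4 lists what remains open. Proofs are collected in the Appendix.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\phi|_3=\max_{1\le k\le3}\sup|\phi^{(k)}|$, and $p_k(u)=u^k/k!$. Divided differences are denoted by $\phi[x_0,\dots,x_j]$. Positive constants $c,C$ may change between lines. They may depend on the set $\mathcal S$ and the radius $M$ introduced below, but not on $n$, the kernel or its tuning parameters. The relation $a\asymp a'$ means $c\le a/a'\le C$.

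## 2. Shape-preserving estimators and their best rates

### 2.1. The estimators

Put $T\phi(x)=\int_0^1K(x,u)\phi(u)\,du$, so that $E\hat f=Tf$. A continuous function is *$j$-convex* if all its divided differences of order $j$ are nonnegative. For smooth $\phi$ this means $\phi^{(j)}\ge0$. A kernel *preserves order $j$* if $T\phi$ is $j$-convex whenever $\phi$ is. Orders 0, 1 and 2 correspond to nonnegativity, monotonicity and convexity.

Three estimators play a special role. The first uses the beta kernel

$$K_B(x,u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},\qquad b>0,$$

where $B(\cdot,\cdot)$ is the beta function.

The second depends on integers $m\ge2$ and $1\le r\le m$. Divide $[0,1]$ into $2m$ bins $[t_{k-1},t_k]$, symmetrically about $1/2$, with widths

$$\Delta_1=b,\qquad \Delta_k=(r+k-1)b\quad(2\le k\le m).$$

Here $b\asymp m^{-2}$ is fixed by $t_m=1/2$. Let $H_k$ be the histogram height on bin $k$, and set

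$$P_k=\frac{\Delta_{k+1}H_k+\Delta_kH_{k+1}}{\Delta_k+\Delta_{k+1}},\qquad 1\le k\le 2m-1.$$

For $s\in[0,1]$ and $1\le k\le2m-2$, define

$$g(t_k+s\Delta_{k+1})=(1-s)^2P_k+2s(1-s)H_{k+1}+s^2P_{k+1}.\tag{2}$$

The *spline estimator* is $\hat f(x)=g\{b+(1-2b)x\}$. Formula (2) is Schoenberg's (1967) quadratic variation-diminishing spline applied to the frequency polygon. The gain in rate comes from the choice of bins.

The third is the *corrected spline estimator*. Put $\tau=2r\Delta_2$ and suppose that $\tau\le1$. Let $H^\circ$ be the histogram height on the single interval $[t_2,\tau]$. In (2), replace $P_1$ by

$$P_1^*=P_1+\frac b2\left(\frac{H^\circ-H_2}{\tau-t_1}-\frac{H_2-H_1}{t_2}\right),\tag{3}$$

and make the mirror-image change to $P_{2m-1}$.

### 2.2. Regularity conditions

**Assumption 2.1:** The observations are i.i.d. with a pdf in $\mathcal F=\{f\in C^3[0,1]: f\text{ is a pdf},\ |f|_3\le M\}$, where $M>0$ is fixed.

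**Assumption 2.2:** The kernel is nonrandom, and $K(x,u)=K(0,u)+\int_0^xW(t,u)\,dt$ with $K(0,\cdot)$ and $W$ square integrable. Moreover, $\int_0^1K(x,u)\,du=1$ for every $x$.

Assumption 2.1 does not require $f$ to vanish at the endpoints. In Assumption 2.2 the kernel may take negative values and may depend on $n$ in any way. Without square integrability of $W$, the MISE is infinite at the uniform pdf. The normalisation holds for every kernel that is a pdf in $u$. Some such condition is needed, because adding a constant makes any bounded kernel nonnegative without changing $\hat f'$.

For $\mathcal S\subset\{0,1,2,\dots\}$, let $\mathcal K(\mathcal S)$ be the set of kernels that satisfy Assumption 2.2 and preserve every order in $\mathcal S$. Table 1 sorts all sets $\mathcal S$ into four types.

**Table 1.** The four types.

| Type | Preserved orders $\mathcal S$ | $\nu$ | Rate $n^{-2/(2+\nu)}$ |
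|---|---|---|---|
| I | a subset of $\{j,j+1\}$ for some $j\ge1$ | $3/2$ | $n^{-4/7}$ |
| II | $\{0\}$ or $\{0,2\}$ | $11/7$ | $n^{-14/25}$ |
| III | $\{0,1\}$ or $\{0,1,2\}$ | $5/3$ | $n^{-6/11}$ |
| IV | any other set | $2$ | $n^{-1/2}$ |

We call the type IV sets $\{0,j\}$ and $\{0,j-1,j\}$, $j\ge3$, *exceptional*. Every other type IV set contains orders $i\ge1$ and $j\ge i+2$.

### 2.3. Convergence properties

#### 2.3.1. Bias-variance tradeoff

We measure the bias and the variance of a kernel by

$$\mathcal B(K)=\sup_{|\phi|_3\le1}\|(T\phi-\phi)'\|,\qquad \mathcal V(K)=\int_0^1\!\!\int_0^1W^2(x,u)\,du\,dx.$$

The least variance compatible with bias $\varepsilon$ is

$$V_{\mathcal S}(\varepsilon)=\inf\{\mathcal V(K):K\in\mathcal K(\mathcal S),\ \mathcal B(K)\le\varepsilon\}.$$

**Theorem 2.1:** *Let $\nu$ be given by Table 1. The following hold for all sufficiently small $\varepsilon$.*

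*(i) If $\mathcal S$ is not exceptional, then $V_{\mathcal S}(\varepsilon)\ge c\varepsilon^{-\nu}$. If it is exceptional, then $V_{\mathcal S}(\varepsilon)\ge\varepsilon^{-2}\exp\{-C\sqrt{\log(1/\varepsilon)}\}$.*

*(ii) For every $\mathcal S$, $V_{\mathcal S}(\varepsilon)\le C\varepsilon^{-\nu}$.*

The lower bounds start from the idea of testing a positive operator on low-degree polynomials. It is due to Korovkin (1960), and Knoop and Pottinger (1976) use it for derivatives. Here it shows that a nonnegative kernel with bias $\varepsilon$ must, at $x=0$, put most of its mass within $4\varepsilon$ of the boundary. If that mass has left by the design point $\ell$, then $\mathcal V(K)\ge c/(\varepsilon\ell)$.

The main task is to find how long the departure can be delayed. Nonnegativity permits $\ell\asymp\varepsilon^{4/7}$. Adding monotonicity reduces this to $\varepsilon^{2/3}$, and adding any order $j\ge3$ reduces it to $\varepsilon^{1-o(1)}$.

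#### 2.3.2. Global property

Define

$$R_n(K)=\sup_{f\in\mathcal F}E\|\hat f'-f'\|^2,\qquad R_n^*(\mathcal S)=\inf_{K\in\mathcal K(\mathcal S)}R_n(K).$$

**Theorem 2.2:** *Let Assumptions 2.1–2.2 hold and let $n$ be sufficiently large. If $\mathcal S$ is not exceptional, then*

$$R_n^*(\mathcal S)\asymp\begin{cases}n^{-4/7}&\text{for type I},\\ n^{-14/25}&\text{for type II},\\ n^{-6/11}&\text{for type III},\\ n^{-1/2}&\text{for type IV}.\end{cases}$$

*If $\mathcal S$ is exceptional, then $n^{-1/2}e^{-C\sqrt{\log n}}\le R_n^*(\mathcal S)\le Cn^{-1/2}$. The upper bounds for types II–IV are attained as follows:*

- *type II, by the corrected spline estimator with $m\asymp n^{7/50}$ and $r=\lceil m^{6/7}\rceil$;*
- *type III, by the spline estimator with $m\asymp n^{3/22}$ and $r=\lceil m^{2/3}\rceil$;*
- *type IV, by the beta kernel with $b\asymp n^{-1/4}$.*

The costs of the individual properties interact. Monotonicity and convexity together cost nothing in rate. Once nonnegativity is imposed, monotonicity has a cost but convexity still has none. Order 3 is free on its own, yet orders 1 and 3 together cost as much as all orders combined.

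For types III and IV, the proofs of the lower bounds use the bias on only two monomials and the variance at the uniform pdf. These bounds therefore hold with $\mathcal F$ replaced by three fixed polynomial densities, so additional smoothness does not remove them.

## 3. Consequences for asymmetric kernels

Say that $K$ has *S-shaped weights* if, for almost every $x$, there is a point $u^*\in[0,1]$ with $(u-u^*)W(x,u)\ge0$ for almost all $u$. This is the pattern in Figure 1 of Funke and Hirukawa (2024).

**Corollary 3.1:** *Let Assumptions 2.1–2.2 hold and let $n$ be sufficiently large.*

*(i) For the beta kernel, $\inf_{b>0}R_n(K_B)\asymp n^{-1/2}$. The choice $b\asymp n^{-2/7}$ gives $R_n(K_B)\asymp n^{-3/7}$.*

*(ii) The infimum of $R_n(K)$ over nonnegative kernels with S-shaped weights is of exact order $n^{-6/11}$.*

*(iii) Fix $d$. If $K$ has S-shaped weights, and $\int uK(x,u)\,du$ and $\int u^2K(x,u)\,du$ are polynomials in $x$ of degree at most $d$, then $R_n(K)\ge c(d)\,n^{-1/2}$.*

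*(iv) Fix $A$. If $K\ge0$ and $\int_0^1K(x,u)\,dx\le A$ for all $u$, then $R_n(K)\ge c(A)\,n^{-1/2}$.*

Part (i) is consistent with the expansion of Funke and Hirukawa (2024), because $\mathcal F$ contains densities that violate their integrability condition. By (ii), their beta estimator can be improved by a factor of order $n^{1/22}$, and by no more, if nonnegativity and S-shaped weights are kept.

Parts (iii) and (iv) show what such an improvement requires. Another S-shaped family with polynomial mean and variance functions of bounded degree cannot achieve it. Nor can any nonnegative kernel for which $\hat f$ always integrates to one.

## 4. Conclusion

We have found the best MISE exponent of the derivative estimator (1) on $[0,1]$ for every set of preserved orders. The exact order remains open for the exceptional sets, where the bounds differ by a subpolynomial factor. The theorems do not cover nonlinear estimators or data-driven smoothing parameters, and they do not rank estimators at moderate sample sizes.

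The gamma kernel on $\mathbb R_+$ calls for a separate analysis. Polynomials cannot be turned into densities there, so the MISE does not directly control the moments used in our proofs.

## References

Berens, H., and DeVore, R. (1980), 'A Characterization of Bernstein Polynomials', in *Approximation Theory III*, ed. E.W. Cheney, New York: Academic Press, pp. 213–219.

Bertin, K., El Kolei, S., and Klutchnikoff, N. (2019), 'Adaptive Density Estimation on Bounded Domains', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55, 1916–1947.

Bertin, K., Genest, C., Klutchnikoff, N., and Ouimet, F. (2023), 'Minimax Properties of Dirichlet Kernel Density Estimators', *Journal of Multivariate Analysis*, 195, 105158.

Bertin, K., and Klutchnikoff, N. (2011), 'Minimax Properties of Beta Kernel Estimators', *Journal of Statistical Planning and Inference*, 141, 2287–2297.

Cattaneo, M.D., Jansson, M., and Ma, X. (2020), 'Simple Local Polynomial Density Estimators', *Journal of the American Statistical Association*, 115, 1449–1455.

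Chen, S.X. (1999), 'Beta Kernel Estimators for Density Functions', *Computational Statistics & Data Analysis*, 31, 131–145.

Dobrovidov, A.V., and Markovich, L.A. (2014), 'Nonparametric Gamma Kernel Estimators of Density Derivatives on Positive Semiaxis', arXiv:1401.6783.

Funke, B., and Hirukawa, M. (2024), 'Density Derivative Estimation Using Asymmetric Kernels', *Journal of Nonparametric Statistics*, 36, 994–1017.

Jones, M.C., and Foster, P.J. (1996), 'A Simple Nonnegative Boundary Correction Method for Kernel Density Estimation', *Statistica Sinica*, 6, 1005–1013.

Karlin, S. (1968), *Total Positivity*, Vol. I, Stanford: Stanford University Press.

Knoop, H.-B., and Pottinger, P. (1976), 'Ein Satz vom Korovkin-Typ für $C^k$-Räume', *Mathematische Zeitschrift*, 148, 23–32.

Korovkin, P.P. (1960), *Linear Operators and Approximation Theory*, Delhi: Hindustan Publishing.

Müller, H.-G., and Gasser, T. (1979), 'Optimal Convergence Properties of Kernel Estimates of Derivatives of a Density Function', in *Smoothing Techniques for Curve Estimation*, Berlin: Springer, pp. 144–154.

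Ouimet, F. (2026), 'Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target', arXiv:2602.10103.

Schoenberg, I.J. (1967), 'On Spline Functions', in *Inequalities*, ed. O. Shisha, New York: Academic Press, pp. 255–291.

Stone, C.J. (1980), 'Optimal Rates of Convergence for Nonparametric Estimators', *Annals of Statistics*, 8, 1348–1360.

## Appendix

### A.1. Auxiliary results

#### A.1.1. Divided differences

If $\phi\in C^j$, then for some $\xi$ between the extreme nodes,

$$\phi[x_0,\dots,x_j]=\phi^{(j)}(\xi)/j!.\tag{A1}$$

If the polynomial $\Pi$ of degree below $j$ interpolates any function $\phi$ at $x_0,\dots,x_{j-1}$, then

$$\phi(x)-\Pi(x)=\phi[x_0,\dots,x_{j-1},x]\prod_{k=0}^{j-1}(x-x_k).\tag{A2}$$

The Bernstein polynomials of a $j$-convex function are $j$-convex and converge to it uniformly. To verify that a kernel preserves order $j$, it therefore suffices to consider smooth $\phi$.

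#### A.1.2. Lemma A.1

*Under Assumptions 2.1–2.2, $R_n(K)\asymp\mathcal B^2(K)+\mathcal V(K)/n$.*

#### A.1.3. Lemma A.2

*Let $K\in\mathcal K(\{0\})$ satisfy $\mathcal B(K)\le\varepsilon\le1/8$. Let $U_x$ have pdf $K(x,\cdot)$, and put*

$$\mu(x)=EU_x-x,\qquad \rho(x)=\Pr(U_x\le4\varepsilon).$$

*Fix an integer $d\ge0$. For $a\in(0,1]$, define $\psi_a$ by $\psi_a(0)=\psi_a'(0)=0$ and $\psi_a''(u)=(1-u/a)^d\mathbf 1\{u<a\}$. Set*

$$e_a=T\psi_a-\psi_a,\qquad Q_a=e_a-\psi_a'\mu.$$

*(i) We have $|\mu|\le\varepsilon$, $|e_a-Q_a|\le\varepsilon a$ and $0\le e_a(0)\le\varepsilon a$. Also, $Q_a(x)$ is nonnegative and nondecreasing in $a$.*

*(ii) If $\rho(x)\le1/2$, then $\mathcal V(K)\ge(64\varepsilon x)^{-1}$.*

*(iii) There is $c_d>0$ such that $\rho(x)\le1/2$ whenever $x\ge8\varepsilon$ and $Q_x(x)\le c_dx^2$.*

#### A.1.4. Lemma A.3

*The beta kernel preserves every order. For $b\le1$, $\mathcal B(K_B)\le Cb$ and $\mathcal V(K_B)\le Cb^{-2}$.*

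#### A.1.5. Proof of Lemma A.1

The MISE at $f$ equals

$$\|(Tf-f)'\|^2+\frac1n\int_0^1\operatorname{Var}\{W(x,X_1)\}\,dx.$$

Since $f\le1+M$ on $\mathcal F$, this is at most $M^2\mathcal B^2(K)+(1+M)\mathcal V(K)/n$.

Conversely, $\int W(x,u)\,du=0$ for almost every $x$, so the MISE at the uniform pdf is $\mathcal V(K)/n$. If $|\phi|_3\le1$ and $c=\min(1,M)$, then $1+c(\phi-\int\phi)\in\mathcal F$. The integrated squared bias at this pdf is $c^2\|(T\phi-\phi)'\|^2$. ∎

#### A.1.6. Proof of Lemma A.2

(i) We have $\mu(0)\ge0\ge\mu(1)$ and $\|\mu'\|\le\varepsilon$, so $|\mu|\le\varepsilon$. The next two bounds follow from $0\le\psi_a'\le a$ and $0\le\psi_a(u)\le au$. By Taylor's formula,

$$Q_a(x)=E\int_x^{U_x}(U_x-s)\,\psi_a''(s)\,ds.\tag{A3}$$

The last claim follows because $\psi_a''$ is nonnegative and nondecreasing in $a$.

(ii) Markov's inequality gives $\rho(0)\ge3/4$. By the Cauchy–Schwarz inequality,

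$$\frac14\le\left|\int_0^x\!\!\int_0^{4\varepsilon}W(t,u)\,du\,dt\right|\le\{4\varepsilon x\,\mathcal V(K)\}^{1/2}.$$

(iii) Take $a=x$ in (A3). On the event $U_x\le4\varepsilon\le x/2$, the integral is at least

$$\int_{x/2}^x(s-x/2)(1-s/x)^d\,ds=:2c_dx^2.$$

Hence $Q_x(x)\ge2c_dx^2\rho(x)$. ∎

#### A.1.7. Proof of Lemma A.3

The beta moments are

$$\int_0^1u^kK_B(x,u)\,du=\prod_{l=1}^k\frac{x+lb}{1+(l+1)b}.\tag{A4}$$

*Shape.* Order 0 is clear. For $j\ge1$ we use a standard total positivity argument (Karlin 1968). Let $\lambda(u)$ be the divided difference of $K_B(\cdot,u)$ at $x_0<\dots<x_j$. Then $\lambda(u)/(1-u)^{1/b}$ is a linear combination of $j+1$ distinct powers of $u/(1-u)$, and the highest power has a positive coefficient. Thus $\lambda$ has at most $j$ zeros in $(0,1)$ and is positive just below 1.

By (A4), $\lambda$ is orthogonal to all polynomials of degree below $j$. It therefore changes sign at exactly $j$ points. Let $\Pi$ interpolate a $j$-convex $\phi$ at these points. By (A2), $\lambda(\phi-\Pi)\ge0$. Hence $(T\phi)[x_0,\dots,x_j]=\int\lambda(\phi-\Pi)\ge0$.

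*Bias.* Let $|\phi|_3\le1$, fix $x$, and let $p$ be the quadratic Taylor polynomial of $\phi$ at $x$. With $w(u)=(u-x)^3/6$, both functions $w\pm(\phi-p)$ are nondecreasing. Preservation of order 1 gives

$$|(T\phi)'(x)-(Tp)'(x)|\le(Tw)'(x).$$

By (A4), $(Tw)'(x)=O(b)$ and $(Tp)'(x)=\phi'(x)+O(b)$, uniformly in $x$ and $\phi$.

*Variance.* By symmetry, let $x\le1/2$. Write $W=LK_B$, where $L$ is $b^{-1}$ times the centred logit of $u$. Let $\Psi_1$ be the trigamma function, which satisfies $\Psi_1(z)\le2/z$ for $z\ge1$. The variance formula for the logit (Funke and Hirukawa 2024, Lemma A.2) gives

$$\int L^2K_B\,du=\frac{\Psi_1(x/b+1)+\Psi_1\{(1-x)/b+1\}}{b^2}\le\frac4{b(x+b)}.$$

Stirling's formula, in the form $\Gamma(z+1)\asymp\sqrt{z+1}\,(z/e)^z$ for $z\ge0$, yields

$$\sup_uK_B(x,u)=K_B(x,x)\le C\{b(x+b)\}^{-1/2}.$$

Thus $\int W^2du\le C\{b(x+b)\}^{-3/2}$, and integration in $x$ completes the proof. ∎

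### A.2. Proof of Theorem 2.1

#### A.2.1. Proof of (i)

Let $K\in\mathcal K(\mathcal S)$ satisfy $\mathcal B(K)\le\varepsilon$, with $\varepsilon$ small.

**(a) Type I.** The functions $\phi_k(u)=\sqrt2\cos(k\pi u)$ are orthonormal. For $1\le k\le c\varepsilon^{-1/2}$,

$$\|(T\phi_k)'\|\ge k\pi-\sqrt2(k\pi)^3\varepsilon\ge k.$$

Bessel's inequality gives $\mathcal V(K)\ge\sum_k\|(T\phi_k)'\|^2\ge c\varepsilon^{-3/2}$.

**(b) Type II.** Use Lemma A.2 with $d=2$, so that $\psi_a\in C^3$ and $|\psi_a|_3\le2/a$. Then $|e_a(x)-e_a(0)|\le2\varepsilon\sqrt x/a$. With $a=x^{1/4}\ge x$,

$$Q_x(x)\le Q_a(x)\le2\varepsilon a+2\varepsilon\sqrt x/a=4\varepsilon x^{1/4}.$$

This is at most $c_dx^2$ when $x$ is a sufficiently large constant multiple of $\varepsilon^{4/7}$. Lemma A.2(ii)–(iii) gives $\mathcal V(K)\ge c\varepsilon^{-11/7}$.

**(c) Type III.** Use Lemma A.2 with $d=0$. The function $p_2-\psi_x$ is nondecreasing, and hence so is its image under $T$. Therefore

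$$T\psi_x(x)-T\psi_x(0)\le Tp_2(x)-Tp_2(0)\le x^2/2+\varepsilon\sqrt x.$$

Since $\psi_x(x)=x^2/2$, we obtain $e_x(x)\le e_x(0)+\varepsilon\sqrt x$, and so $Q_x(x)\le3\varepsilon\sqrt x$. Taking $x$ to be a sufficiently large constant multiple of $\varepsilon^{2/3}$ gives $\mathcal V(K)\ge c\varepsilon^{-5/3}$.

**(d) Type IV, not exceptional.** Let $i\ge1$ and $j\ge i+2$ belong to $\mathcal S$. If $p$ is a polynomial of degree below $j$, then both $Tp$ and $-Tp$ are $j$-convex. By (A2), $Tp$ is also a polynomial of degree below $j$.

For $k=i,i+1$, the polynomial $(Tp_k-p_k)'$ has bounded degree and $L^2$ norm at most $\varepsilon$. Equivalence of norms in finite dimension gives, uniformly in $x$,

$$(Tp_i)^{(i)}(x)=1+O(\varepsilon),\qquad(Tp_{i+1})^{(i)}(x)=x+O(\varepsilon).\tag{A5}$$

Fix a smooth $\chi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and has $\chi^{(i)}(0)=1$. Put $C_1=\sup|\chi^{(i+1)}|$ and $\phi(u)=w^i\chi(u/w)$, where $w=A\varepsilon$ and $A$ is a constant. Since $\phi^{(i)}(u)\ge1-C_1u/w$, the function $\phi-p_i+(C_1/w)p_{i+1}$ is $i$-convex.

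Apply $T$ and take the divided difference at $x_k=k\varepsilon/i$, $0\le k\le i$. By (A1) and (A5),

$$i!\,(T\phi)[x_0,\dots,x_i]\ge1-C\varepsilon-C/A\ge1/2$$

for a sufficiently large $A$. The left side is $(i/\varepsilon)^i$ times an $i$th forward difference of $T\phi$ on $[0,\varepsilon]$. As $i\ge1$, it follows that

$$c\varepsilon^i\le\int_0^\varepsilon|(T\phi)'|\le\{\varepsilon\mathcal V(K)\}^{1/2}\|\phi\|\le C\varepsilon^{i+1}\mathcal V(K)^{1/2}.$$

Hence $\mathcal V(K)\ge c\varepsilon^{-2}$.

**(e) Exceptional sets.** Here $\mathcal S$ contains 0 and some $j\ge3$. Use Lemma A.2 with $d=j-3$. Up to an affine function, $\psi_a$ is a positive multiple of $(a-u)_+^{j-1}$. The identity

$$(-1)^j(a-u)_+^{j-1}=(u-a)_+^{j-1}-(u-a)^{j-1}$$

shows that $(-1)^j\psi_a$ is $j$-convex. On $[0,a]$, $\psi_a$ is a polynomial of degree $j-1$. Consequently $(-1)^je_a$ is $j$-convex on $[0,a]$.

Let $\Pi$ interpolate $e_a$ at $ka/j$, $0\le k\le j-1$. For $0<x<a/j$, the product in (A2) has sign $(-1)^{j-1}$. Thus, for $0\le x\le a/j$,

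$$e_a(x)\le\Pi(x)\le e_a(0)+C\,\frac xa\max_{[0,a]}|e_a|,\tag{A6}$$

where the second inequality follows from Lagrange's interpolation formula.

Define $q(a)=a^{-1}\max_{[0,a]}Q_a$. For $0<\theta\le1/j$ and $x\le\theta a$, Lemma A.2(i) and (A6) give

$$Q_{\theta a}(x)\le Q_a(x)\le2\varepsilon a+C\theta a\{q(a)+\varepsilon\}.$$

Hence $q(\theta a)\le C_2\{q(a)+\varepsilon/\theta\}$, where $C_2\ge1$ depends only on $j$. Also $q(1)\le3\varepsilon$, because $Tp_2(0)\le\mu(0)\le\varepsilon$ and

$$Q_1(x)\le\tfrac12E(U_x-x)^2=(Tp_2-p_2)(x)-x\mu(x).$$

By induction,

$$q(\theta^k)\le(4C_2)^k\varepsilon/\theta,\qquad k\ge1.\tag{A7}$$

Put $\Lambda=\sqrt{\log(1/\varepsilon)}$ and $k=\lceil\Lambda\rceil$. For $x\in[\varepsilon,\sqrt\varepsilon]$, the number $\theta=x^{1/k}$ lies in $[e^{-\Lambda},1/j]$ when $\varepsilon$ is small. Then (A7) gives $q(x)\le\varepsilon e^{C_3\Lambda}$ for a constant $C_3>0$.

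Choose $x=\varepsilon e^{2C_3\Lambda}$, which lies in $[8\varepsilon,\sqrt\varepsilon]$ for small $\varepsilon$. We obtain

$$Q_x(x)\le xq(x)\le x^2e^{-C_3\Lambda}\le c_dx^2.$$

Lemma A.2 now gives $\mathcal V(K)\ge\varepsilon^{-2}e^{-2C_3\Lambda}/64$. ∎

#### A.2.2. Proof of (ii)

In all bias calculations, $|\phi|_3\le1$.

**(a) Type I.** Let $\kappa$ be a smooth even pdf supported in $[-1,1]$, and let $h$ be small. It suffices to construct $K\in\mathcal K(\{j,j+1\})$ with $\mathcal B(K)\le Ch^2$ and $\mathcal V(K)\le Ch^{-3}$.

Suppose first that $j\ge2$. On $[h,1-h]$, put $G(x)=\int\phi(x+hz)\kappa(z)\,dz$. With $\bar x$ the point of $[h,1-h]$ nearest to $x$, define

$$T\phi(x)=\sum_{k=0}^jG^{(k)}(\bar x)\frac{(x-\bar x)^k}{k!}.$$

Then $T1=1$, $T\phi\in C^j$ and $(T\phi)^{(j)}(x)=G^{(j)}(\bar x)$. This derivative is nonnegative if $\phi^{(j)}$ is, and nondecreasing if $\phi^{(j)}$ is. Orders $j$ and $j+1$ are therefore preserved.

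We have $G'-\phi'=O(h^2)$, $G''-\phi''=O(h)$ and $G^{(k)}=O(h^{3-k})$ for $k\ge3$. Hence $(T\phi-\phi)'=O(h^2)$ uniformly. The weight function representing $G^{(k)}(\bar x)$ has norm $O(h^{-k-1/2})$, so $\|W(x,\cdot)\|=O(h^{-3/2})$.

For $j=1$, let $\bar x$ instead be the nearest point of $[h^{3/2},1-h^{3/2}]$, and put $\sigma(x)=\min(\bar x,1-\bar x,h)$. Take $K(0,u)=h^{-1}\mathbf 1\{u\le h\}$ and

$$W(x,u)=-\sigma(x)^{-2}\kappa'\{(u-\bar x)/\sigma(x)\}.$$

Then $(T\phi)'(x)=\int\phi'\{\bar x+\sigma(x)z\}\kappa(z)\,dz$. For $|z|\le1$, the argument of $\phi'$ is nondecreasing in $x$, so orders 1 and 2 are preserved.

The bias is $O(h^2)$ where $\bar x=x$. It is $O(h^{3/2})$ on the remaining set, which has length $2h^{3/2}$. Thus $\mathcal B(K)\le Ch^2$. Finally, $\mathcal V(K)=C\int\sigma^{-3}\le Ch^{-3}$.

**(b) Type III.** Consider the spline estimator and write $\ell=rb$. The function $T\phi$ is obtained from (2) by taking $H_k$ to be the average of $\phi$ over bin $k$. Since (2) is a convex combination of the $H_k$, the kernel is a pdf in $u$.

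Differentiating (2) shows that $g'$ is continuous and piecewise linear, with

$$g'(t_k)=D_k:=\frac{2(H_{k+1}-H_k)}{\Delta_k+\Delta_{k+1}}=2\Phi[t_{k-1},t_k,t_{k+1}]=\int\phi'N_k.$$

Here $\Phi'=\phi$, and $N_k$ is the triangular pdf on $[t_{k-1},t_{k+1}]$ with peak at $t_k$. The last expression shows that order 1 is preserved. By (A1), $D_{k+1}-D_k=(t_{k+2}-t_{k-1})\phi''(\xi)/3$ for some $\xi$, so order 2 is preserved too.

The mean of $N_k$ is $t_k+(\Delta_{k+1}-\Delta_k)/3$, and every bin has width $O(\sqrt b)$. Therefore

$$D_k=\phi'(t_k)+\frac{\Delta_{k+1}-\Delta_k}3\,\phi''(t_k)+O(b).\tag{A8}$$

We have $|\Delta_{k+1}-\Delta_k|\le b$, except for $k=1$ and $k=2m-1$, where it equals $\ell$. Linear interpolation of $\phi'$ and the substitution $x\mapsto b+(1-2b)x$ each add an error $O(b)$. The bias is thus $O(\ell)$ on two intervals of length $O(\ell)$, and $O(b)$ elsewhere. This gives

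$$\mathcal B(K)\le C(b+\ell^{3/2}).$$

If $b+(1-2b)x=t_k+s\Delta_{k+1}$ with $s\in[0,1]$, the weight function is

$$W(x,\cdot)=-(1-2b)\{(1-s)N_k'+sN_{k+1}'\}.\tag{A9}$$

Since $\|N_k'\|^2=4/\{\Delta_k\Delta_{k+1}(\Delta_k+\Delta_{k+1})\}$, convexity of the squared norm gives

$$\mathcal V(K)\le2\sum_{k=1}^{2m-1}\frac1{\Delta_k\Delta_{k+1}}\le\frac C{b^2}\left\{\frac1r+\sum_{k\ge2}\frac1{(r+k-1)^2}\right\}\le\frac C{b\ell}.\tag{A10}$$

For $r=\lceil m^{2/3}\rceil$ we have $\ell\asymp b^{2/3}$. Hence $\mathcal B(K)\le Cb$ and $\mathcal V(K)\le Cb^{-5/3}$. Choose $m$ so that $Cb\le\varepsilon$ and $b\asymp\varepsilon$.

**(c) Type II.** Take the corrected spline estimator with $r=\lceil m^{6/7}\rceil$. Then $\ell\asymp b^{4/7}$ and $\tau\asymp b^{1/7}$, and $t_1+t_2\le\tau\le1$ for large $m$.

In (3), the coefficients of $H_1$ and $H^\circ$ are positive, and that of $H_2$ is

$$\frac b{2t_2}-\frac b{2(\tau-t_1)}\ge0.$$

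The three coefficients sum to one, so the kernel is again a pdf in $u$.

By symmetry we consider only the left end. The correction affects $g$ only on $[t_1,t_2]$, and leaves its value and slope at $t_2$ unchanged. Put

$$D^\circ=\frac{2(H^\circ-H_2)}{\tau-t_1}=2\Phi[t_1,t_2,\tau].$$

By (A1), $D^\circ-D_1=2\tau\,\Phi[0,t_1,t_2,\tau]=\tau\phi''(\xi)/3$ for some $\xi\in[0,\tau]$. As $b/(2\Delta_2)=\ell/\tau$, the new slope at $t_1$ is

$$D_1^*=\frac{2(H_2-P_1^*)}{\Delta_2}=D_1-\frac\ell\tau(D^\circ-D_1)=D_1-\frac\ell3\phi''(\xi).\tag{A11}$$

For convex $\phi$ this gives $D_1^*\le D_1\le D_2$, so order 2 is preserved.

By (A8) and (A11), $D_1^*-\phi'(t_1)=O(b+\ell\tau)$. Therefore

$$\mathcal B(K)\le C(b+\ell^{3/2}\tau)\le Cb.$$

The weight function representing $D^\circ$ has squared norm $4/\{\Delta_2(\tau-t_2)(\tau-t_1)\}\le\|N_1'\|^2$, and $\ell/\tau\le1$. Thus (A10) holds with a larger constant, and $\mathcal V(K)\le Cb^{-11/7}$. Choose $m$ as in (b).

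**(d) Type IV.** Apply Lemma A.3 with $b=c\varepsilon$. ∎

### A.3. Proof of Theorem 2.2

Put $\varepsilon=n^{-1/(2+\nu)}$, so that $\varepsilon^2=\varepsilon^{-\nu}/n$. Every $K\in\mathcal K(\mathcal S)$ satisfies $\mathcal B(K)>\varepsilon$ or $\mathcal V(K)\ge V_{\mathcal S}(\varepsilon)$. Lemma A.1 and Theorem 2.1(i) give the lower bounds.

The upper bounds follow from Lemma A.1 and the kernels of Section A.2.2. The stated tuning parameters correspond to $b\asymp\varepsilon$ and $m\asymp\varepsilon^{-1/2}$. ∎

### A.4. Proof of Corollary 3.1

(i) The first claim follows from Lemma A.3 and Theorem 2.2. Lemma A.3 and Theorem 2.1(i) also give $\mathcal V(K_B)\asymp b^{-2}$ as $b\to0$. The second claim then follows from Lemma A.1 and $\mathcal B(K_B)\le Cb$.

(ii) If the weights are S-shaped and $\phi$ is nondecreasing, then

$$(T\phi)'(x)=\int W(x,u)\{\phi(u)-\phi(u^*)\}\,du\ge0.$$

Order 1 is therefore preserved, and the type III lower bound applies. Conversely, the weight function (A9) is constant on each of three adjacent bins and vanishes elsewhere. It is nonpositive on the first bin and nonnegative on the third, so it is S-shaped.

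(iii) Order 1 is preserved, as in (ii). In Section A.2.1(d), order $j$ served only to show that $Tp_i$ and $Tp_{i+1}$ are polynomials of bounded degree. That argument therefore applies with $i=1$, and we conclude as in Section A.3.

(iv) Put $\varepsilon=n^{-1/4}$. By Lemma A.1 we may assume $\mathcal B(K)\le\varepsilon$. Since $\int_0^1\rho(x)\,dx\le4A\varepsilon$, some $x\le8A\varepsilon$ has $\rho(x)\le1/2$. Lemma A.2(ii) gives $\mathcal V(K)\ge(512A\varepsilon^2)^{-1}$, and Lemma A.1 completes the proof. ∎
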